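# How many cells of a Poisson-Laguerre tessellation contain their generator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Laguerre cell need not contain the point which generates it. The first estimator of van der Jagt, Jongbloed and Vittorietti for the weight distribution of a Poisson-Laguerre tessellation discards every cell which does not. We determine how many cells can be lost in this way. Whatever the weight distribution, the proportion of cells containing their generator is at least $3/\pi^2$ in the plane, and at least $8/(9\pi(12-\pi^2))$ in space. Both constants are optimal. In dimension $d$ the optimal constant is $\exp(-\frac d2\log\log d+O(d))$. As a consequence, we obtain a necessary and sufficient condition for the cell intensity to be finite.

## 1 Introduction

Laguerre tessellations are a standard model for foams and polycrystals, see [13] for a survey. They are built from generators $(x,h)$, with location $x\in\mathbb R^d$ and weight $h>0$. The weights have two effects which are absent in a Voronoi tessellation: a cell may be empty, and a non-empty cell may fail to contain its generator. In a Poisson-Laguerre tessellation [12, 4] the generators form a stationary Poisson process $\eta$, whose weights are governed by a possibly unbounded distribution function $F$. We write $\eta^*$ for the generators of non-empty cells, and $\eta^0\subset\eta^*$ for the generators lying in their own cell.

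Van der Jagt, Jongbloed and Vittorietti [5] showed that $F$ can be estimated consistently from $\eta^0$ alone. In their simulations this estimator did better than a second one, which uses all of $\eta^*$. This raises the question of how much of the data it throws away. Can an unfavourable $F$ make $\eta^0$ an arbitrarily small part of $\eta^*$?

For general stationary generators the proportion can be arbitrarily small (Example 1). We show that the Poisson assumption rules this out. Let $\rho_d$ be the infimum, over all $F$, of the proportion of cells which contain their generator. Then
$$\rho_2=\frac{3}{\pi^2}\approx0.304,\qquad \rho_3=\frac{8}{9\pi(12-\pi^2)}\approx0.133,$$
and $\rho_d^{-2/d}$ lies between two absolute constants times $\log d$. The exact value for $d\ge4$ is left open. For $d=2,3$ the infimum is approached by truncations of a scale invariant weight density. Its exponent $d/2+1$ is the boundary value excluded from the $\beta'$-Voronoi family of [3]. The order in high dimensions is attained by a distribution with two atoms.

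The closest earlier work is by Edelsbrunner and Nikitenko [2], in whose terminology the points of $\eta^0$ are critical vertices. They computed the intensities of $\eta^0$ and $\eta^*$ for sections of Poisson-Voronoi tessellations, explicitly so for lines and planes. For general $F$, the intensity of $\eta^0$ is given in [5], and functional central limit theorems for $\eta^0$ are proved in [1]. The recovery of the generators from the cells is studied in [6]. We know of no earlier positive lower bound for the proportion which holds uniformly in $F$.

Two ideas are borrowed. To compute the cell intensity we use the relation between Gaussian and deterministic simplices, due to Kabluchko and Zaporozhets [10] and treated for unequal variances by Kabluchko and Schange [9]. The resulting integral resembles Kabluchko's formulas for angles of beta simplices [7]. To bound it we combine Jensen's inequality with the dilation invariance of $dp/p$, as in a well-known proof of the Hardy and Pólya-Knopp inequalities [8].

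Section 2 fixes notation, and section 3 gives formulas for the two intensities. The planar and spatial constants are found in sections 4 and 5. Section 6 treats high dimensions, and section 7 returns to estimation. Three proofs are deferred to Appendix A.

## 2 Preliminaries

Throughout, $d\ge2$ and $a:=d/2$. We write $\nu_d$ for Lebesgue measure, $B(x,r)$ for an open ball, and $\kappa_d=\pi^a/\Gamma(a+1)$ for the volume of the unit ball. The duplication formula gives $\kappa_d\kappa_{d-1}=2^d\pi^{d-1}/d!$.

The integrals $\int_0^\infty\tau^k\operatorname{sech}\tau\,d\tau$ equal $\pi/2$, $\pi^3/8$ and $5\pi^5/32$ for $k=0,2,4$. Since $2\operatorname{sech}^3=\operatorname{sech}-\operatorname{sech}''$, it follows that
$$\int_0^\infty\operatorname{sech}^3\tau\,d\tau=\frac\pi4,\qquad 32\int_0^\infty\tau^4\operatorname{sech}^3\tau\,d\tau=\frac52\pi^5-24\pi^3.\tag{1}$$

We use two standard results. The first is the multivariate Mecke equation [11, Theorem 4.4]. If $\eta$ is a Poisson process with intensity measure $m$ and $g\ge0$ is measurable, then the expected sum of $g(\xi_1,\dots,\xi_n,\eta)$ over ordered $n$-tuples of distinct points of $\eta$ equals $\int\mathbb E\,g(\xi_1,\dots,\xi_n,\eta+\sum_j\delta_{\xi_j})\,m^n(d\xi)$.

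The second is the theorem of M. Riesz. For $\varphi\in L^p(\mathbb R)$ with $1<p<\infty$, the Cauchy integral $\frac{\mathrm i}{\pi}\int\varphi(s)(t-s)^{-1}ds$, defined for $\operatorname{Im}t>0$, has boundary values $\varphi+\mathrm i\mathcal H\varphi$ almost everywhere, and the Hilbert transform $\mathcal H$ is bounded on $L^p(\mathbb R)$.

## 3 Poisson-Laguerre tessellations

### 3.1 Definition of the proportion

Let $\mathbb F$ be a non-zero measure on $(0,\infty)$ such that $F(z):=\mathbb F((0,z])$ is finite for all $z$. Let $\eta$ be a Poisson process with intensity measure $\nu_d\times\mathbb F$. The *power* of a generator $(x,h)$ at $y\in\mathbb R^d$ is $\|y-x\|^2+h$. Its cell is the set of $y$ at which no generator has smaller power. Almost surely, the non-empty cells are polytopes with interior points and form a tessellation [4], [5, section 3].

Let $G_F(z)$ and $G_F^*(z)$ be the expected numbers of points of $\eta^0$ and $\eta^*$ in $[0,1]^d\times(0,z]$. Put $\lambda^0:=G_F(\infty)$ and $\lambda^*:=G_F^*(\infty)$, so that $\lambda^*$ is the cell intensity. We define
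$$\rho_d:=\inf\{\lambda^0/\lambda^*:\ F\text{ is such that }\lambda^0<\infty\}.$$

Let $U$ be the smallest power at the origin. Then $\mathbb P(U>u)=e^{-\Lambda(u)}$, where
$$\Lambda(u):=\kappa_d\int(u-h)_+^a\,dF(h).$$
The function $\Lambda$ is convex, and it is an increasing bijection from $\{\Lambda>0\}$ onto $(0,\infty)$. Hence $\Lambda(U)$ is standard exponential. By the Mecke equation, as in [5, Lemma 1],
$$G_F(z)=\int_{(0,z]}e^{-\Lambda(h)}\,dF(h),\qquad\lambda^0=\mathbb E\,F(U).\tag{2}$$

We call $F$ *regular* if it has a bounded density $f$ with bounded support. Then $\Lambda'$ is continuous and of polynomial growth, and $U$ has finite moments of all orders. The following lemma, proved in Appendix A, allows us to restrict attention to this case.

**Lemma 1.** *If $\lambda^*\le C\lambda^0$ for all regular $F$, then $G_F^*(z)\le CG_F(z)$ for all $F$ and all $z\in[0,\infty]$.*

**Example 1.** Stationarity alone gives no such bound. Give $x\in\mathbb Z^d$ the weight $h(x)=1+\frac{n^2}{40}\sum_j(1+\cos(2\pi x_j/n))$, and shift the configuration by a uniform vector in $[0,n]^d$. The second derivatives of $h$ are bounded by one. So $\|x\|^2+h(x)$ is strictly convex, and every cell is non-empty. If $x$ lies in its own cell, comparison with its lattice neighbours gives $|\partial_jh(x)|\le3/2$ for all $j$. This holds for a proportion $O(n^{-d})$ of the generators.

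### 3.2 The cell intensity

Let $F$ be regular. For real $u$ and $t$ define
$$\varphi_u(t):=\kappa_{d-1}\int(u-h-t^2)_+^{(d-1)/2}\,dF(h)=\frac1\pi\int_{-\infty}^{u-t^2}\frac{d\Lambda(w)}{\sqrt{u-w-t^2}}.\tag{3}$$
The second equality is a Beta integral. The Cauchy integral of $\mathbf 1\{|s|<r\}(r^2-s^2)^{-1/2}$ is the principal branch of $(r^2-t^2)^{-1/2}$. Therefore the Cauchy integral of $\varphi_u$ is
$$\Phi_u(t)=\frac1\pi\int_{-\infty}^{u}\frac{d\Lambda(w)}{\sqrt{u-w-t^2}},\qquad\operatorname{Im}t>0.\tag{4}$$
Since $\Lambda'$ is locally bounded and vanishes on $(-\infty,0]$, this function is $O(1/|t|)$ and extends continuously to the real line. There $\Phi_u=\varphi_u+\mathrm i\psi_u$, with
$$\psi_u(t)=\frac{\operatorname{sgn}t}{\pi}\int_{u-t^2}^u\frac{d\Lambda(w)}{\sqrt{t^2-u+w}}.\tag{5}$$

**Lemma 2.** *For regular $F$, the function $T(u):=2^{-d}\kappa_d\int_{\mathbb R}\varphi_u(t)\Phi_u(t)^d\,dt$ is non-negative, and $\lambda^*=\mathbb E\,T(U)$.*

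The proof is in Appendix A. By Cauchy's theorem $\int_{\mathbb R}\Phi_u^{d+1}=0$. Taking real parts gives $3\int\varphi_u\psi_u^2=\int\varphi_u^3$ for $d=2$, and $6\int\varphi_u^2\psi_u^2=\int(\varphi_u^4+\psi_u^4)$ for $d=3$. Hence
$$T(u)=\frac\pi6\int_{\mathbb R}\varphi_u^3\quad(d=2),\qquad T(u)=\frac\pi{12}\int_{\mathbb R}(\varphi_u^4-\psi_u^4)\quad(d=3).\tag{6}$$

## 4 The planar bound via a change of time

### 4.1 Definition of a deficit

Let $F$ be regular. We replace $u$ by the variable $p=e^{-\Lambda(u)/a}$. For $0<p<1$ put
$$X(p):=-\Lambda^{-1}(-a\log p),\qquad g(p):=X'(p)=\frac{a}{p\,\Lambda'(-X(p))},$$
and put $X(p)=g(p)=\infty$ for $p\ge1$. We use the conventions $0\cdot\infty=0$ and $1/\infty=0$. In the new variable the measure $d\Lambda$ becomes $a\,dp/p$, and the law of $U$ becomes $ap^a\,dp/p$, both on $(0,1)$. In particular
$$J:=\int_0^\infty g(p)^{-a}\frac{dp}p=a^{-a-1}\,\mathbb E\,\Lambda'(U)^a<\infty.\tag{7}$$

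We compare both intensities with $J$. For a function $K\ge0$ on $(0,\infty)$ with finite integral $|K|>0$, define
$$\mathcal E(K):=|K|^{a+1}\int_0^\infty\Big(\int K(q)g(vq)\,dq\Big)^{-a}\frac{dv}v,\qquad D(K):=|K|J-\mathcal E(K).$$
We call $D(K)$ the *deficit* of $K$, and set $D(0)=0$. For $0<b<1$ let $\Delta(b):=D(\mathbf 1_{(b,1)})$.

**Lemma 3.** *The deficit is non-negative, positively homogeneous and non-decreasing in $K$. For every mixture with finite integral,*
$$D\Big(\int K_\omega\,m(d\omega)\Big)\ge\int D(K_\omega)\,m(d\omega).$$
*Moreover, $D(\mathbf 1_{(p,q)})=q\Delta(p/q)$.*

*Proof.* Homogeneity is clear. If $|K|=1$, Jensen's inequality gives
$$\mathcal E(K)\le\int K(q)\int_0^\infty g(vq)^{-a}\frac{dv}v\,dq=J.$$
The inequality for mixtures holds because $(r,s)\mapsto r^{a+1}s^{-a}$ is convex and homogeneous of degree one. If $K_1\le K_2$, it yields $D(K_2)\ge D(K_1)+D(K_2-K_1)\ge D(K_1)$. The last claim follows by rescaling $v$. ∎

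Define $N$ and $N'$ by
$$\mathbb E\int_{\mathbb R}\varphi_U^{d+1}=a(a/\pi)^{d+1}N,\qquad\mathbb E\int_{\mathbb R}|\psi_U|^{d+1}=a(a/\pi)^{d+1}N'.$$
Write $X_j=X(p_j)$ and $U=-X_0$. Expanding the power of (3) and substituting $\xi=X_0+t^2$, we find
$$N=(d+1)!\int_{0<p_0<\dots<p_{d+1}<1}p_0^a\int_{X_0}^{X_1}\prod_{j=0}^{d+1}|\xi-X_j|^{-1/2}\,d\xi\ \prod_{j=0}^{d+1}\frac{dp_j}{p_j}.\tag{8}$$
By (5), the same formula holds for $N'$, with $\xi$ ranging over $(X_{d+1},\infty)$.

On $\{0<q_0<\dots<q_{d+1}\}$ we introduce the measure
$$\mu(dq):=(d+1)!\,q_0^a\prod_{j=0}^{d+1}\frac{dq_j}{q_j\sqrt{|1-q_j|}}.$$
The set $A:=\{q_0<1<q_1\}$ has measure $\pi^{d+1}\int_0^1q^{a-1}(1-q)^{-1/2}dq$. This equals $2\pi^3$ for $d=2$, and $\pi^5/2$ for $d=3$. On $A$ define the probability densities
$$K_j:=\frac1{q_j-1}\Big(\mathbf 1_{(q_1,q_j)}+\frac{q_1-1}{q_1-q_0}\mathbf 1_{(q_0,q_1)}\Big),\qquad j=2,\dots,d+1.$$

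**Lemma 4.** *We have $N\le\mu(A)J-R$, where $R:=\frac1d\sum_{j=2}^{d+1}\int_AD(K_j)\,d\mu\ge0$.*

*Proof.* In (8) substitute
$$\xi=X_0+\frac{v-p_0}{p_1-p_0}(X_1-X_0),\qquad p_0<v<p_1,$$
and then $p_j=vq_j$. This gives
$$\frac{d\xi}{\sqrt{(\xi-X_0)(X_1-\xi)}}=\frac{dv}{\sqrt{(v-p_0)(p_1-v)}},\qquad X_j-\xi=v(q_j-1)\int K_j(q)g(vq)\,dq\quad(j\ge2).$$
The powers of $v$ combine to $v^{a-(d+2)/2}=v^{-1}$, so that
$$N=\int_A\int_0^\infty\prod_{j=2}^{d+1}\Big(\int K_j(q)g(vq)\,dq\Big)^{-1/2}\frac{dv}v\,d\mu.$$
Here the integrand vanishes when $vq_{d+1}>1$. The arithmetic-geometric mean inequality gives $\prod_js_j^{-1/2}\le\frac1d\sum_js_j^{-a}$ for any $d$ positive numbers $s_j$. Hence $N\le\frac1d\sum_j\int_A\mathcal E(K_j)\,d\mu$, which is the claim. ∎

### 4.2 The optimal constant

Nothing is lost in these inequalities where $g$ is constant, that is, where $\Lambda(u)=-a\log(u_0-u)+\text{const}$. This suggests the following family.

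**Lemma 5.** *For $0<b<1$ let $F_b$ have density $f(h)=a\kappa_d^{-1}(1-h)^{-a-1}$ on $(0,b)$. Along this family, $\liminf_{b\uparrow1}\lambda^*/\lambda^0$ is at least $\pi^2/3$ if $d=2$, and at least $9\pi(12-\pi^2)/8$ if $d=3$.*

*Proof.* For $0<u\le b$, neither $\Lambda(u)$ nor $T(u)$ depends on $b$. The substitution $z=(u-h)/(1-h)$ gives $\Lambda(u)=a\int_0^uz^a(1-z)^{-1}dz$. Hence $e^{-\Lambda(u)}\ge(1-u)^a$, and $\lambda^0=\int_0^bfe^{-\Lambda}$ tends to infinity as $b\uparrow1$. By Lemma 2, $\lambda^*\ge\int_0^bT\Lambda'e^{-\Lambda}$. It therefore suffices to find the limit, as $u\uparrow1$, of
$$T(u)\Lambda'(u)/f(u)=\kappa_du^a\delta^aT(u),\qquad\delta:=1-u.$$
For $s>0$, the quantity $\delta\Lambda'(u-\delta s)=a(u-\delta s)_+^a/(1+s)$ increases to $a/(1+s)$. By (3) and (5),
$$\sqrt\delta\,\varphi_u(\sqrt\delta\sinh\tau)\uparrow\frac a{\cosh\tau},\qquad\sqrt\delta\,|\psi_u(\sqrt\delta\sinh\tau)|\uparrow\frac{2a|\tau|}{\pi\cosh\tau}.$$
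Apply monotone convergence to each term of (6). For $d=2$ the limit is $\frac{\pi^2}6\int_{\mathbb R}\operatorname{sech}^2\tau\,d\tau=\pi^2/3$. For $d=3$ it is, by (1),
$$\frac{9\pi^2}{16}\int_{\mathbb R}\Big(1-\frac{16\tau^4}{\pi^4}\Big)\operatorname{sech}^3\tau\,d\tau=\frac{9\pi(12-\pi^2)}8.\qquad∎$$

**Theorem 1 (The planar constant).** $\rho_2=3/\pi^2$.

*Proof.* Let $F$ be regular. Since $\Lambda'=\pi F$, equations (2) and (7) give $J=\pi\lambda^0$. By (6) and Lemma 4,
$$\lambda^*=\frac{N}{6\pi^2}\le\frac\pi3J=\frac{\pi^2}3\lambda^0.$$
Lemma 1 extends this to all $F$, and Lemma 5 shows that the constant is optimal. ∎

## 5 The spatial bound via a comparison of deficits

In this section $d=3$ and $F$ is regular. Two new difficulties arise: $\lambda^0$ is no longer a multiple of $J$, and $N'$ enters (6) with a negative sign. We begin with the first.

**Lemma 6.** $\lambda^0\ge\frac9{8\pi}J$.

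*Proof.* We have $\Lambda'(u)=2\pi\int\sqrt{(u-h)_+}\,dF(h)$, and $\int_0^\infty(\sqrt s-\sqrt{(s-r)_+})r^{-3/2}dr=\pi$ for all $s>0$. Hence
$$2\pi^2F(u)=\int_0^\infty\big(\Lambda'(u)-\Lambda'(u-r)\big)r^{-3/2}\,dr,$$
with a non-negative integrand. Fix $k>1$, let $u=-X(p)$, and keep only $r>X(kp)-X(p)$:
$$2\pi^2F(u)\ge\frac{2\Lambda'(u)}{\sqrt{X(kp)-X(p)}}-a\int_k^\infty\big(X(pq)-X(p)\big)^{-3/2}\frac{dq}q.$$
Because $\Lambda$ is convex, $pg(p)$ is non-decreasing. Therefore $\Lambda'(u)\ge a/(kp\,g(kp))$ and $X(kp)-X(p)\le kp\,g(kp)\log k$. Also, $D(\mathbf 1_{(1,q)})\ge0$ means that
$$\int_0^1p^{3/2}\big(X(pq)-X(p)\big)^{-3/2}\frac{dp}p\le(q-1)^{-3/2}J.$$
Integrating against the law $ap^{3/2}dp/p$ of $U$, we obtain
$$2\pi^2\lambda^0\ge a^2J\Big(\frac{2k^{-3/2}}{\sqrt{\log k}}-\int_k^\infty\frac{dq}{q(q-1)^{3/2}}\Big).$$
The last integral equals $2(k-1)^{-1/2}-\pi+2\arctan\sqrt{k-1}$. So the bracket tends to $\pi$ as $k\downarrow1$. ∎

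For $N'$ we need a lower bound, and here Jensen's inequality works against us. We show that the resulting loss is no larger than the gain $R$ in Lemma 4. Both are compared with
$$I:=32\int_0^\infty\Delta(\operatorname{sech}^2\tau)\frac{d\tau}{\sinh\tau}.$$

**Lemma 7.** *The quantity $I$ is finite, and $N\le\frac12\pi^5J-\pi(\pi-2)I$.*

*Proof.* Since $R\le\mu(A)J$, it suffices to show $R\ge\pi(\pi-2)I$. By Lemma 3, $D(K_j)\ge\frac{q_j}{q_j-1}\Delta(q_1/q_j)$. Integrate out $q_0$, which gives a factor $\pi/2$. For $j\ge1$ put $q_j=\sin^{-2}\alpha_j$, which turns $dq_j/(q_j\sqrt{q_j-1})$ into $2\,d\alpha_j$. The largest angle is $\alpha=\alpha_1$. By symmetry in the other three angles,
$$R\ge32\pi\int_0^{\pi/2}\alpha^2\int_0^\alpha\Delta\Big(\frac{\sin^2\beta}{\sin^2\alpha}\Big)\frac{d\beta}{\cos^2\beta}\,d\alpha=32\pi\int_0^1\Delta(c^2)\int_0^{\pi/2}\frac{\alpha^2\sin\alpha\,d\alpha}{(1-c^2\sin^2\alpha)^{3/2}}\,dc,$$
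where we substituted $\sin\beta=c\sin\alpha$. Two increasing functions have non-negative covariance under the probability measure $\sin\alpha\,d\alpha$. So the inner integral is at least
$$\int_0^{\pi/2}\alpha^2\sin\alpha\,d\alpha\int_0^{\pi/2}\frac{\sin\alpha\,d\alpha}{(1-c^2\sin^2\alpha)^{3/2}}=\frac{\pi-2}{1-c^2}.$$
The substitution $c=\operatorname{sech}\tau$ turns $dc/(1-c^2)$ into $d\tau/\sinh\tau$, and the claim follows. ∎

**Lemma 8.** $N'\ge\big(\frac52\pi^5-24\pi^3\big)J-\big(\frac{49}{25}+\frac{\pi^4}{60}\big)I$.

*Proof.* On $A':=\{q_4<1\}$ define the probability densities
$$L_j:=\frac1{1-q_j}\Big(\mathbf 1_{(q_j,q_4)}+\frac{1-q_4}{q_4-q_0}\mathbf 1_{(q_0,q_4)}\Big),\quad j=1,2,3,\qquad L:=\frac{L_1+L_2+L_3}3.$$
In the analogue of (8) for $N'$, substitute $\xi=X_0+\frac{v-p_0}{p_4-p_0}(X_4-X_0)$ with $v>p_4$, and then $p_j=vq_j$. As in Lemma 4,
$$N'=\int_{A'}\int_0^\infty\prod_{j=1}^3\Big(\int L_j(q)g(vq)\,dq\Big)^{-1/2}\frac{dv}v\,d\mu.$$
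Since $(s_1s_2s_3)^{-1/2}\ge((s_1+s_2+s_3)/3)^{-3/2}$, it follows that
$$N'\ge\int_{A'}\mathcal E(L)\,d\mu=\mu(A')J-\int_{A'}D(L)\,d\mu.$$

Put $q_0=\operatorname{sech}^2\tau$ and $q_j=\operatorname{sech}^2\sigma_j$ for $j\ge1$. Then $\mu$ becomes $32\operatorname{sech}^3\tau\,d\tau\cdot24\,d\sigma_1\cdots d\sigma_4$ on $\tau>\sigma_1>\dots>\sigma_4>0$. By (1), $\mu(A')=\frac52\pi^5-24\pi^3$.

For fixed $\tau$, the mixture $Q_\tau:=24\int L\,d\sigma_1\cdots d\sigma_4$ vanishes outside $(\operatorname{sech}^2\tau,1)$. By Lemma 3,
$$24\int D(L)\,d\sigma_1\cdots d\sigma_4\le D(Q_\tau)\le\|Q_\tau\|_\infty\,\Delta(\operatorname{sech}^2\tau).$$
It remains to prove that
$$\|Q_\tau\|_\infty\le\Big(\frac{49}{25}+\frac{\pi^4}{60}\Big)\frac{\cosh^3\tau}{\sinh\tau}.\tag{9}$$

Let $0<\zeta<\tau$. Writing $s=\sigma_4$ and using the symmetry in $\sigma_1,\sigma_2,\sigma_3$, we get
$$Q_\tau(\operatorname{sech}^2\zeta)=4\int_0^\zeta(\tau-s)^2ds\int_\zeta^\tau\coth^2\sigma\,d\sigma+4\int_0^\zeta\frac{(\tau-s)^2\tanh^2s}{\tanh^2\tau-\tanh^2s}\int_s^\tau\coth^2\sigma\,d\sigma\,ds.$$
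Since $\coth^2\sigma\le1+\sigma^{-2}$, the first term is at most
$$4(\tau^2-\zeta\tau)(1+\zeta\tau)\le(1+\tau^2)^2\le\tfrac{49}{25}\cosh^2\tau.$$
The last step holds because $\frac75(1+\frac w2+\frac{w^2}{24})-1-w=\frac25-\frac3{10}w+\frac7{120}w^2$ has no real zero.

For the second term put $r=\tau-s$. From $\sinh r\le r\cosh r$ we get
$$\int_s^\tau\coth^2\sigma\,d\sigma=r+\frac{\sinh r}{\sinh s\sinh\tau}\le r\coth s\coth\tau.$$
From $\sinh(2s+r)\ge e^r\sinh2s$ we get
$$\frac{\tanh s}{\tanh^2\tau-\tanh^2s}=\frac{\cosh^2\tau\,\sinh2s}{2\sinh r\,\sinh(2s+r)}\le\frac{\cosh^2\tau}{e^{2r}-1}.$$
So the second term is at most
$$4\coth\tau\cosh^2\tau\int_0^\infty\frac{r^3\,dr}{e^{2r}-1}=\frac{\pi^4}{60}\,\frac{\cosh^3\tau}{\sinh\tau}.$$
As $\coth\tau\ge1$, this proves (9). ∎

**Theorem 2 (The spatial constant).** $\rho_3=\dfrac8{9\pi(12-\pi^2)}$.

*Proof.* We have $\frac{49}{25}+\frac{\pi^4}{60}<3.584<3.586<\pi(\pi-2)$. Lemmas 7 and 8 therefore give $N-N'\le2\pi^3(12-\pi^2)J$. By (6) and Lemma 6,
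$$\lambda^*=\frac{a^5}{12\pi^3}(N-N')\le\frac{81}{64}(12-\pi^2)J\le\frac{9\pi(12-\pi^2)}8\lambda^0.$$
Lemmas 1 and 5 complete the proof. ∎

## 6 High dimensions

For large $d$ the integrand defining $T$ oscillates, and we move the contour before taking absolute values. We first need a crude substitute for Lemma 6, which is proved in Appendix A.

**Lemma 9.** *If $d\ge4$ and $F$ is regular, then $\mathbb E\,\Lambda'(U)^a\le a^d\kappa_d\lambda^0$.*

**Theorem 3 (Order of $\rho_d$).** *There is an absolute constant $c>0$ such that for all $d\ge2$,*
$$(240\log d)^{-d/2}\le\rho_d\le(c\log d)^{-d/2}.$$

*Proof of the lower bound.* By Theorems 1 and 2 and Lemma 1, we may assume that $d\ge4$ and that $F$ is regular. With $r=\sqrt{u-h}$, the first expression in (3) gives
$$T(u)=\frac{\pi^{d-1}}{d!}\int_{h<u}\int_{-r}^r(r^2-t^2)^{(d-1)/2}\Phi_u(t)^d\,dt\,dF(h).$$
Move the inner integral to the semicircle $t=re^{\mathrm i\theta}$, $0<\theta<\pi$. There $|r^2-t^2|=2r^2\sin\theta$, and $|b-t^2|\ge(b+r^2)\sin\theta$ for all $b\ge0$. By (4),
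$$|r^2-t^2|^{1/2}|\Phi_u(t)|\le\frac{\sqrt2}\pi Z(u,h),\qquad Z(u,h):=\int_{-\infty}^u\sqrt{\frac{u-h}{2u-h-w}}\,d\Lambda(w).$$
Let $\|\cdot\|_d$ be the $L^d$-norm for the measure $\mathbf 1\{h<u\}\,\mathbb P(U\in du)\,dF(h)$. Since $\int_0^\pi(2\sin\theta)^{-1/2}d\theta\le\pi\sqrt2$, Lemma 2 yields
$$\lambda^*\le\frac{2^{(d+1)/2}}{d!}\|Z\|_d^d.\tag{10}$$

For $0<s<\Lambda(u)$ put $u_s:=\Lambda^{-1}(\Lambda(u)-s)$ and $Z_s:=\sqrt{(u-h)/(2u-h-u_s)}$. For $s\ge\Lambda(u)$ put $Z_s:=0$. Then $Z=\int_0^\infty Z_s\,ds$, and we bound $\|Z_s\|_d$ in two ways.

First, $Z_s^2\le(\Lambda(u)-\Lambda(h))/s$. For $h\ge u_s$ this follows from the convexity of $\Lambda$, and for $h<u_s$ the right-hand side is at least one. Since $\Lambda(U)$ is exponential,
$$\|Z_s\|_d^d\le s^{-a}\,\Gamma(a+1)\int e^{-\Lambda}\,dF\le(a/s)^a\lambda^0.\tag{11}$$

Second, let $2\le s<\Lambda(u)$. For $h\le u_{s/2}$ we use $Z_s\le1$. For $h>u_{s/2}$ we use $Z_s^d\le(u-h)^a(u-u_s)^{-a}$, together with
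$$u-u_s\ge u_{s/2}-u_s\ge\frac{s}{2\Lambda'(u_{s/2})},\qquad\kappa_d\int_{u_{s/2}}^u(u-h)^a\,dF(h)\le\Lambda(u)-\Lambda(u_{s/2})=\frac s2.$$
This gives $\int_{h<u}Z_s^d\,dF(h)\le F(u_{s/2})+\kappa_d^{-1}\Lambda'(u_{s/2})^a$. Conditionally on $\Lambda(U)>s/2$, the variable $U_{s/2}$ has the law of $U$. By (2) and Lemma 9,
$$\|Z_s\|_d^d\le e^{-s/2}(1+a^d)\lambda^0\le d^de^{-s/2}\lambda^0.\tag{12}$$

Now apply Minkowski's inequality, using (11) for $s\le2d\log d$ and (12) otherwise:
$$\|Z\|_d\le\big(2d\sqrt{\log d}+2d\big)(\lambda^0)^{1/d}\le4d\sqrt{\log d}\,(\lambda^0)^{1/d}.$$
With $d!\ge\sqrt2(d/e)^d$, inequality (10) gives $\lambda^*\le(32e^2\log d)^a\lambda^0$. Finally, $32e^2<240$.

*Proof of the upper bound.* Since $\rho_d\le1$, we may assume that $d\ge8$. Then $\ell:=(a-1)\log a$ satisfies $\ell\ge a$ and $\ell/a\ge\frac12\log d$. Take
$$\mathbb F=\kappa_d^{-1}(\ell\,\delta_1+\ell^a\delta_2).$$
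Because $\ell^{a-1}\ge a^{a-1}=e^\ell$, equation (2) gives $\kappa_d\lambda^0=\ell+\ell^ae^{-\ell}\le2\ell^ae^{-\ell}$.

Put $r=\ell^{-1/2}$ and $u=2+r^2$. Then $\Lambda(u)=\ell(1+1/\ell)^a+1\le\ell+d+1$. Call $y\in\mathbb R^d$ *vacant* if all powers at $y$ exceed $u$, and let $V$ be the volume of the vacant part of $B(0,r)$. If $V>0$, an added generator $(0,2)$ has a non-empty cell. By the Mecke equation, $\kappa_d\lambda^*\ge\ell^a\,\mathbb P(V>0)$.

We bound this probability by the second moment method. Let $y,y'\in B(0,r)$ be distinct. Every line which is parallel to the line through $y$ and $y'$, and within distance one of it, meets $B(y',\sqrt{1+r^2})\setminus B(y,\sqrt{1+r^2})$ in length $\|y-y'\|$. Considering the generators of weight one in this set, we find
$$\mathbb P(y\text{ and }y'\text{ are vacant})\le e^{-\Lambda(u)-\beta\|y-y'\|},\qquad\beta:=\ell\,\frac{\kappa_{d-1}}{\kappa_d}\ge\ell\sqrt{a/\pi}.$$
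Hence $\mathbb EV^2\le d!\,\kappa_d\beta^{-d}\,\mathbb EV$, while $\mathbb EV=\kappa_dr^de^{-\Lambda(u)}$. It follows that
$$\mathbb P(V>0)\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge e^{-\Lambda(u)}\frac{(r\beta)^d}{d!}.$$
Using $d!\le d^d$, we conclude that
$$\frac{\lambda^*}{\lambda^0}\ge\frac1{2e}\Big(\frac{\ell}{4\pi e^2a}\Big)^a\ge\frac1{2e}\Big(\frac{\log d}{8\pi e^2}\Big)^a.\qquad∎$$

## 7 Consequences for inference

Let $(W_n)$ be a convex averaging sequence, that is, an increasing sequence of compact convex sets whose inradii tend to infinity. The estimator $\hat F_n^0(z)$ of [5] is computed from the points of $\eta^0$ in $W_n\times(0,z]$, whereas all points of $\eta^*$ in this set are observed.

**Corollary 1.** *For every $F$ and every $z\in[0,\infty]$,*
$$G_F(z)\le G_F^*(z)\le\rho_d^{-1}G_F(z).$$
*In particular, the cell intensity is finite if and only if*
$$\int_0^\infty\exp\Big(-\kappa_d\int_0^h(h-t)^{d/2}\,dF(t)\Big)dF(h)<\infty.$$
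*If $0<G_F(z)<\infty$, then almost surely*
$$\lim_{n\to\infty}\frac{\eta^0(W_n\times(0,z])}{\eta^*(W_n\times(0,z])}=\frac{G_F(z)}{G_F^*(z)}\ge\rho_d.$$

*Proof.* By Theorem 3, $\rho_d>0$. The first two claims follow from $\eta^0\subset\eta^*$, Lemma 1 and (2). By the spatial ergodic theorem [5, section 4.2], the two counts divided by $\nu_d(W_n)$ converge almost surely to $G_F(z)$ and $G_F^*(z)$. ∎

**Remark 1.** The cell intensity can be infinite. This happens if $\mathbb F$ is concentrated on the positive integers, with masses chosen recursively as $\mathbb F(\{n\})=e^{\Lambda(n)}$.

**Remark 2.** A planar section of a Poisson-Laguerre tessellation is again Poisson-Laguerre, and its generators are located at the projections of the original ones [4], [5, section 6]. So Theorem 1 applies in the stereological setting. Whenever the section has finite cell intensity, a proportion of at least $3/\pi^2$ of the cells hit by the plane contain the orthogonal projection of their generator onto that plane.

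## Appendix A. Proofs

*Proof of Lemma 1.* By monotone convergence we may take $z<\infty$, and we may assume $F(z)>0$. Deleting all generators of weight larger than $z$ enlarges the remaining cells and does not change $G_F(z)$. So we may also assume that $\mathbb F$ is concentrated on $(0,z]$.

Add $\varepsilon\xi_j$ to the $j$-th weight, where the $\xi_j$ are independent and uniform on $(0,1)$. The new process is Poisson with a regular distribution function $F_\varepsilon$. Since $\Lambda(u-\varepsilon)\le\Lambda_\varepsilon(u)\le\Lambda(u)$, equation (2) gives $\lambda^0(F_\varepsilon)\to\lambda^0(F)$ as $\varepsilon\downarrow0$.

At an interior point of a cell, its generator has strictly smaller power than all others. The margin is positive, because only finitely many powers lie below any given level. The cell therefore remains non-empty for all small $\varepsilon$. By Fatou's lemma, $\lambda^*(F)\le\liminf_{\varepsilon\downarrow0}\lambda^*(F_\varepsilon)\le C\lambda^0(F)$. ∎

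*Proof of Lemma 2.* Fix a unit vector $\mathbf e$. Almost surely, any $d+1$ locations are affinely independent, no $d+2$ generators have equal power at a point, and $\mathbf e$ is not in the span of $d-1$ differences of locations. Each non-empty cell then has exactly one vertex $y$ maximizing $\langle\mathbf e,\cdot\rangle$.

For the cell of $(x_0,h_0)$, this vertex is characterized as follows. Exactly $d$ further generators $(x_j,h_j)$ have the same power $u$ at $y$, no generator has smaller power there, and $\mathbf e$ lies in the cone spanned by the outer normals $x_j-x_0$.

Write $(x_j,h_j)=(y+z_j,u-\|z_j\|^2)$ for $j=0,\dots,d$. This change of variables has Jacobian $2^d|\det M|$, where $M$ has columns $z_j-z_0$. The Mecke equation gives
$$\lambda^*=\int e^{-\Lambda(u)}S(u)\,du=\mathbb E\int_{-\infty}^US(u)\,du,$$
where
$$S(u):=\frac{2^d}{d!}\int_{(\mathbb R^d)^{d+1}}|\det M|\,\mathbf 1\{\mathbf e\in M\mathbb R_+^d\}\prod_{j=0}^df(u-\|z_j\|^2)\,dz.$$
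It remains to show that $\int_{-\infty}^uS=T(u)$. After translating $f$, we may take $u=0$.

Both sides extend to multilinear forms in functions $f_0,\dots,f_d$ on $(-\infty,0]$. On the left, $f_j$ is used in the $j$-th factor. On the right, the form is $2^{-d}\kappa_d\int\varphi^{(0)}\prod_{j=1}^d\Phi^{(j)}$. Here $\varphi^{(j)}$ is obtained from $f_j$ by the first expression in (3), and $\Phi^{(j)}=\varphi^{(j)}+\mathrm i\mathcal H\varphi^{(j)}$.

First take $f_j(h)=e^{k_jh}$ with $k_j>0$, and put $m_j=\pi^ak_j^{-a-1}$. Up to the factor $e^{u\sum k_j}\prod_j(\pi/k_j)^a$, the integral in $S(u)$ is an expectation over independent Gaussian vectors $z_j$. We can write $M=Y\Sigma^{1/2}$, where $Y$ has independent $N(0,\frac12)$ entries and
$$b^\top\Sigma b=\frac{(b_1+\dots+b_d)^2}{k_0}+\sum_{j=1}^d\frac{b_j^2}{k_j},\qquad\det\Sigma=\frac{k_0+\dots+k_d}{k_0\cdots k_d}.$$
The law of $Y$ is invariant under multiplication from the right by orthogonal matrices. Hence the direction of $Y^{-1}\mathbf e$ is uniform and independent of $|\det Y|$. It lies in $\Sigma^{1/2}\mathbb R_+^d$ with probability $\pi^{-a}\sqrt{\det\Sigma}\int_{\mathbb R_+^d}e^{-b^\top\Sigma b}\,db$. Using $\mathbb E|\det Y|=\Gamma(a+\frac12)/\sqrt\pi$ and the duplication formula, we obtain
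$$\int_{-\infty}^0S=\frac{\kappa_d}{\pi^d}\prod_{j=0}^dm_j\int_{\mathbb R_+^d}e^{-b^\top\Sigma b}\,db.\tag{13}$$
On the other side,
$$\varphi^{(j)}(t)=m_j\sqrt{k_j/\pi}\,e^{-k_jt^2},\qquad\Phi^{(j)}(t)=\frac{2m_j}\pi\int_0^\infty e^{-b^2/k_j+2\mathrm ibt}\,db.$$
Integrating over $t$ first shows that $2^{-d}\kappa_d\int\varphi^{(0)}\prod_{j=1}^d\Phi^{(j)}$ also equals (13).

By multilinearity, the identity holds when $f$ is a polynomial in $e^h$ without constant term. In general, $e^{-h}f(h)$ is a bounded measurable function of $e^h\in(0,1]$. So there are such polynomials $P_n$ with $|P_n(h)|\le Ce^h$ and $P_n\to f$ almost everywhere on $(-\infty,0]$. By dominated convergence the left-hand sides converge, and the corresponding functions $\varphi$ converge in $L^{d+1}(\mathbb R)$. By the Riesz theorem and Hölder's inequality, the right-hand sides converge as well. ∎

*Proof of Lemma 9.* Let $H:=\mathbb E\,\Lambda'(U)^a$, which is positive and finite. Since $a\ge2$, the function $\Lambda$ is twice continuously differentiable. Integration by parts gives
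$$H=\int(\Lambda')^{a+1}e^{-\Lambda}=a\,\mathbb E\big[\Lambda'(U)^{a-2}\Lambda''(U)\big].$$
By Hölder's inequality with respect to $dF$,
$$\Lambda''(u)=a(a-1)\kappa_d\int_{h<u}(u-h)^{a-2}\,dF(h)\le(a-1)\,\Lambda'(u)^{\frac{a-2}{a-1}}\big(a\kappa_dF(u)\big)^{\frac1{a-1}}.$$
A second application of Hölder's inequality, together with (2), yields
$$H\le a(a-1)\,H^{\frac{a-2}{a-1}}(a\kappa_d\lambda^0)^{\frac1{a-1}}.$$
Hence $H\le a^a(a-1)^{a-1}\kappa_d\lambda^0\le a^d\kappa_d\lambda^0$. ∎

## References

[1] C. Bhattacharjee, A. Gusakova and C. Hirsch. Functional central limit theorems for Laguerre tessellations. arXiv:2610.06372, 2026.

[2] H. Edelsbrunner and A. Nikitenko. Weighted Poisson-Delaunay mosaics. arXiv:1705.08735, 2017.

[3] A. Gusakova, Z. Kabluchko and C. Thäle. The β-Delaunay tessellation I: Description of the model and geometry of typical cells. arXiv:2005.13875, 2020.

[4] A. Gusakova and M. in Wolde-Lübke. Poisson-Laguerre tessellations. arXiv:2407.01116, 2024.

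[5] T. van der Jagt, G. Jongbloed and M. Vittorietti. Nonparametric inference for Poisson-Laguerre tessellations. arXiv:2501.08810, 2025.

[6] T. van der Jagt, G. Jongbloed and M. Vittorietti. Inverting Poisson-Laguerre tessellations. arXiv:2606.02065, 2026.

[7] Z. Kabluchko. Angles of random simplices and face numbers of random polytopes. arXiv:1909.13335, 2019.

[8] S. Kaijser, L.-E. Persson and A. Öberg. On Carleman and Knopp's inequalities. *J. Approx. Theory*, 117:140–151, 2002.

[9] Z. Kabluchko and P. Schange. Angles of orthocentric simplices. arXiv:2505.05048, 2025.

[10] Z. Kabluchko and D. Zaporozhets. Angles of the Gaussian simplex. arXiv:1811.09400, 2018.

[11] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.

[12] C. Lautensack and S. Zuyev. Random Laguerre tessellations. *Adv. Appl. Probab.*, 40:630–650, 2008.

[13] C. Redenbach and C. Jung. Random tessellations – an overview of models. arXiv:2501.05166, 2025.
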